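# THE VARIANCE OF A DEGREE TWO POLYNOMIAL ON A DISCRETE HYPERCUBE WITH GIVEN MINIMUM, MEAN AND MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a real quadratic form, viewed as a random variable on $\{-1,1\}^n$ with the uniform distribution. We determine exactly which values the minimum, mean, maximum and standard deviation of $Q$ can take together, when $n$ is allowed to vary. In particular, if a polynomial $p$ of degree at most two maps the hypercube into $[0,1]$, and $\theta$ is the fractional part of $4\,\mathbb{E}p$, then $\mathbb{E}\,p(1-p)\ge\theta(1-\theta)/4$. This is best possible for every value of the mean. We also solve the problem when the minimum and maximum are replaced by their semidefinite approximations. One of the tools is an extension of the Edwards bound for MAX-CUT to arbitrary real weights.

## 1. Introduction

Let $Q(x)=x^tQx$ be a real quadratic form in $n$ variables, and let $\mathbb{E}$ denote the average over $\{-1,1\}^n$. A polynomial of degree at most two has the same distribution as its homogenization, so nothing is lost by considering only forms. Following Marshall [11], we write $Q_*$ and $Q^*$ for the minimum and maximum of $Q$ on $\{-1,1\}^n$. We write $Q_+$ and $Q^+$ for the minimum and maximum of $\sum_{i,j}Q_{ij}X_{ij}$ over the positive semidefinite (PSD) matrices $X$ with unit diagonal. The mean of $Q$ is its trace, and
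$$Q_+\le Q_*\le \operatorname{tr}(Q)\le Q^*\le Q^+ .$$
Let $\sigma$ be the standard deviation of $Q$, and put
$$\ell:=\operatorname{tr}(Q)-Q_*,\qquad h:=Q^*-\operatorname{tr}(Q).$$

In [11] the ratio $h/\ell$ and its semidefinite counterpart serve as measures of skewness, and their exact ranges are found. The standard deviation is also computed there, but it enters none of the estimates. We ask how it is constrained by the skewness: *which triples $(\ell,h,\sigma)$ occur?*

For an arbitrary bounded random variable the only restriction is the inequality $\sigma^2\le \ell h$ of Bhatia and Davis [1]. For quadratic forms the answer is as follows. Replacing $Q$ by $-Q$, we may suppose that $\ell\le h$.

**1.1 Theorem.** *Suppose $Q$ is not diagonal and $\ell\le h$.*

1. *If $h\le 3\ell$ then $\sigma^2\le \ell^2+\frac12(h-\ell)^2$.*
2. *If $h>3\ell$ then $\sigma^2<3\ell^2$.*

*Conversely, every triple of positive numbers $(\ell,h,\sigma)$ with $\ell\le h$ which satisfies these conditions comes from a quadratic form in some number of variables.*

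The bound in (1) equals $\ell h-\frac12(h-\ell)(3\ell-h)$. It agrees with the Bhatia–Davis bound at $h=\ell$ and $h=3\ell$, and is strictly smaller in between. The reason is arithmetic. A $\{0,1\}$-valued polynomial of degree two has mean in $\frac14\mathbb{Z}$; see [12, Chapter 1]. Kindler and Safra [10] showed that nearly Boolean polynomials of low degree are close to Boolean ones. This implies that some variance is lost at other values of the mean, but does not say how much. Corollary 4.6 gives the exact loss.

Part (2) is a one-sided statement. Moment comparison inequalities such as [5, Theorem 13] give $\sigma\le C\ell$ with a constant that is not sharp. The inequality $\sigma^2\le3\ell^2$ says that the triangle facets of the cut polytope are the closest to its barycentre. This appears as a conjecture in Deza, Laurent and Poljak [3], where it is proved for a large class of facets. In Section 3 we deduce it from a stronger inequality, Theorem 3.1, which extends the Edwards bound [4] to real weights of either sign. For integer weights see [2], and for bounds of a different kind with nonnegative real weights see [6].

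The main part of the theorem is (1), proved in Section 4. The one-sided bound is of no use there, since $\ell h\le3\ell^2$ in that range. The proof finds a variable of large influence, shows by the sharp Khintchine inequalities of Szarek [13] and Haagerup [7] that it has two dominant neighbours, and then conditions on these three variables. In Section 5 we answer the same question with $Q_+,Q^+$ in place of $Q_*,Q^*$; see Theorem 5.1. The two answers are compared in Figure 1.

## 2. Preliminary observations and examples

For $i\ne j$ put $a_{ij}:=2Q_{ij}$, so that on the hypercube
$$Q(x)=\operatorname{tr}(Q)+\sum_{i<j}a_{ij}x_ix_j .$$
Let $m:=\max_{i<j}|a_{ij}|$. For a function $f$ on the hypercube put $\|f\|^2:=\mathbb{E}f^2$. We are free to permute the variables, to change their signs, and to add a constant to $Q$ (by adding a multiple of $x_1^2$).

**2.1 Lemma.** *See [11, Lemmas 2.2 and 2.5]. $\sigma^2=\sum_{i<j}a_{ij}^2$ and $m\le\min\{\ell,h\}$.*

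*Proof.* The monomials $x_ix_j$ are orthonormal and have mean zero. The mean of $Q$ on the set $x_ix_j=\pm1$ is $\operatorname{tr}(Q)\pm a_{ij}$. □

Write $Q\oplus Q'$ for the sum of two forms in disjoint sets of variables. Each of $Q_+$, $Q_*$, $\operatorname{tr}(Q)$, $Q^*$, $Q^+$ and $\sigma^2$ is additive under $\oplus$.

**2.2 Lemma.** *If $0<\sigma'\le\sigma$, there is a form with standard deviation $\sigma'$ and the same values of $Q_+,Q_*,\operatorname{tr}(Q),Q^*,Q^+$ as $Q$.*

*Proof.* Take $t_1Q\oplus\cdots\oplus t_NQ$ with $t_j\ge0$ and $\sum t_j=1$. Its variance is $\sigma^2\sum t_j^2$, and $\sum t_j^2$ takes every value in $[\frac1N,1]$. □

**2.3 Example.** For $0\le s\le1$, the form $x_1x_2+s(x_1+x_2)x_3$ takes the values $-1$ and $1\pm2s$. Thus $\ell=1$, $h=1+2s$ and
$$\sigma^2=1+2s^2=\ell^2+\tfrac12(h-\ell)^2 .$$

**2.4 Example.** For $N=2k+1$, the form
$$K_N:=\sum_{i<j\le N}x_ix_j=\tfrac12\big((x_1+\cdots+x_N)^2-N\big)$$
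has $m=1$, $\ell=k$ and $h=\sigma^2=2k^2+k$. Given $h_0>3$, take $N>h_0$ and $\eta=\frac{h_0-3}{N-3}$. Then $(1-\eta)K_3\oplus\frac{\eta}{k}K_N$ has $\ell=1$, $h=h_0$ and $\sigma^2\ge3(1-\eta)^2$. The last quantity tends to $3$ as $N\to\infty$.

After scaling, these two examples and Lemma 2.2 prove the converse part of Theorem 1.1.

## 3. Bounds involving the minimum only

**3.1 Theorem.** *For every quadratic form $Q$ and every $t>0$,*
$$\sum_{i<j}\min\{a_{ij}^2,\ t|a_{ij}|\}\le 2\ell^2+t\ell .$$

Note: The maximum cut of the graph with weights $a_{ij}$ has weight $\frac12\sum_{i<j}a_{ij}+\frac12\ell$. For nonnegative integer weights with sum $e$, the case $t=1$ reads $\frac12\ell\ge\frac18(\sqrt{8e+1}-1)$, which is the Edwards bound. The forms $K_{2k+1}$ give equality. The proof identifies pairs of variables, a familiar device for MAX-CUT [2] [9]. The work lies in choosing the pair.

*Proof.* We use induction on $n$, for all $t$ at once. Diagonal forms are trivial, so let $m>0$. The left side is constant for $t\ge m$, so we may assume $t\le m$. After scaling, $t=1\le m$. Put
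$$\phi(a):=\min\{a^2,|a|\},\qquad \Phi(Q):=\sum_{i<j}\phi(a_{ij}),\qquad s_{ij}:=\sqrt{\phi(a_{ij})},\qquad d_i:=\sum_{j\ne i}s_{ij}^2 .$$
Define $\lambda>0$ by $2\lambda^2+\lambda=\Phi(Q)$. We must show that $\ell\ge\lambda$. By Lemma 2.1 we may assume $m\le\lambda$.

Suppose $a_{ij}\neq0$, and let $Q'$ be obtained by substituting $x_j=-\operatorname{sgn}(a_{ij})x_i$. Then $\operatorname{tr}(Q')=\operatorname{tr}(Q)-|a_{ij}|$ and $Q'_*\ge Q_*$, so
$$\ell(Q)\ge|a_{ij}|+\ell(Q').$$
The coefficients $a_{ik},a_{jk}$ merge into $a_{ik}\pm a_{jk}$. The even function $\sqrt\phi$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Hence $\phi(a_{ik}\pm a_{jk})\ge(s_{ik}-s_{jk})^2$, and
$$\Phi(Q')\ge\Phi(Q)-\Delta_{ij},\qquad \Delta_{ij}:=s_{ij}^2+2\sum_{k\ne i,j}s_{ik}s_{jk}.$$
It suffices to find a pair with $a_{ij}\ne0$ and
$$\Delta_{ij}+2a_{ij}^2\le(4\lambda+1)|a_{ij}|. \tag{1}$$
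For then $\Phi(Q')\ge2(\lambda-|a_{ij}|)^2+(\lambda-|a_{ij}|)$, and $\ell(Q')\ge\lambda-|a_{ij}|$ by induction.

*Case 1: $d_i<2\lambda$ for all $i$.* Choose a pair with $|a_{ij}|=m$, so that $s_{ij}^2=m$. From $2s_{ik}s_{jk}\le s_{ik}^2+s_{jk}^2$ we get
$$\Delta_{ij}\le d_i+d_j-m\le4\lambda-m.$$
Thus (1) follows from $2m(m-1)\le4\lambda(m-1)$.

*Case 2: $d:=d_i\ge2\lambda$ for some $i$.* For $j\ne i$ put $u_j=|a_{ij}|$, $s_j=s_{ij}$ and $v_j=\min\{u_j,1\}$. Let $e=\sum_j(u_j-1)_+$, where $y_+=\max\{y,0\}$. Then
$$v_ju_j=s_j^2,\qquad v_ju_j^2=v_js_j^2+u_j(u_j-1)_+,\qquad \sum_j s_j^2=d,\qquad\sum_j v_j^2=d-e .$$
Let $S$ be the symmetric matrix, indexed by $j,k\ne i$, with off-diagonal entries $s_{jk}$ and diagonal entries $s_j$. The sum of the squares of its entries is $2\Phi(Q)-d\le4\lambda^2$. By the Cauchy–Schwarz inequality,
$$2v^tSs\le4\lambda\sqrt{d(d-e)}\le2\lambda(2d-e).$$
Consequently
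$$\begin{aligned}
\sum_{j\ne i}v_j(\Delta_{ij}+2u_j^2)&=\sum_jv_js_j^2+2v^tSs+2\sum_ju_j(u_j-1)_+\\
&\le d+2\lambda(2d-e)+2me\\
&\le(4\lambda+1)d=(4\lambda+1)\sum_jv_ju_j .
\end{aligned}$$
So (1) holds for some $j$ with $v_j>0$. □

**3.2 Corollary.** *For $Q$ not diagonal,*
$$\sigma^2\le2\ell^2+m\ell\le3\ell^2 .$$
*If $\sigma^2=3\ell^2$ then, up to permutations and sign changes of the variables, $Q=\operatorname{tr}(Q)+\ell K_3$ on the hypercube. In that case $h=3\ell$.*

*Proof.* For the inequalities, take $t=m$ and use Lemma 2.1. If $\sigma^2=3\ell^2$ then $m=\ell$, and we may assume $a_{12}=\ell$. The nonnegative function $Q-Q_*$ has mean zero on the set $x_2=-x_1$, so it vanishes there. Hence $a_{1k}=a_{2k}$ and $a_{jk}=0$ for distinct $j,k\ge3$.

On the set $x_2=x_1$ we now have $Q-Q_*=2\ell+2x_1\sum_{k\ge3}a_{1k}x_k$, so $\sum_{k\ge3}|a_{1k}|\le\ell$. Since $3\ell^2=\sigma^2=\ell^2+2\sum_{k\ge3}a_{1k}^2$, one of these coefficients is $\pm\ell$ and the others are zero. □

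This proves Theorem 1.1 (2). To see the connection with [3], consider the convex hull of the vectors $(x_ix_j)_{i<j}$. Its barycentre is the origin, and the supporting hyperplane $\sum_{i<j}a_{ij}X_{ij}=-\ell$ lies at distance $\ell/\sigma$ from it.

## 4. The case of moderate skewness

Put $\psi(y):=y(1-y)$ for all real $y$.

**4.1 Theorem.** *Suppose $0\le Q\le4$ on $\{-1,1\}^n$ and $\operatorname{tr}(Q)=1+\theta$, where $0\le\theta\le1$. Then*
$$\sigma^2\le3-2\theta+3\theta^2 .$$

This gives Theorem 1.1 (1). Indeed, if $\ell\le h\le3\ell$, shift and scale so that $Q_*=0$ and $Q^*=4$. Then $\ell=1+\theta$ and $h=3-\theta$ with $0\le\theta\le1$, and $\ell^2+\frac12(h-\ell)^2=3-2\theta+3\theta^2$.

Until the proof is complete, $Q$ satisfies the hypotheses of Theorem 4.1. Adding unused variables, we assume $n\ge3$. Put $p:=Q/4$ and
$$W:=4\,\mathbb{E}\,\psi(p)=\tfrac14(3+2\theta-\theta^2-\sigma^2).$$
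The assertion to be proved is $W\ge\psi(\theta)$. For $y,z\in[0,1]$ we have
$$\psi(y)+\psi(z)\ge\psi(y-z),\qquad \psi(y)+\psi(z)\ge\psi(y+z), \tag{2}$$
the differences being $2z(1-y)$ and $2yz$ respectively.

Let $L_i:=\sum_{j\ne i}a_{ij}x_j$. Changing the sign of $x_i$ changes $p$ by $\pm L_i/2$. Therefore $\sum_{j\ne i}|a_{ij}|\le2$. Applying the first inequality in (2) to these two values of $p$, with the larger as $y$, gives $W\ge2\,\mathbb{E}\,\psi(|L_i|/2)$. That is,
$$W\ge w(L_i),\qquad\text{where } w(L):=\mathbb{E}|L|-\tfrac12\|L\|^2 . \tag{3}$$

We first find a variable of large influence.

**4.2 Lemma.** *If $W\le\frac14$ and $\sigma^2\ge\frac83$, then $\|L_i\|^2>\frac12$ for some $i$.*

*Proof.* The function $4\psi(p)=Q-Q^2/4$ has values in $[0,1]$ and mean $W$. Its variance is therefore at most $W(1-W)\le\frac3{16}$. For $i<j<k<l$, the coefficient of $x_ix_jx_kx_l$ in its multilinear expansion is $-\frac12H_{ijkl}$, where
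$$H_{ijkl}=a_{ij}a_{kl}+a_{ik}a_{jl}+a_{il}a_{jk}.$$
Hence $4\sum H_{ijkl}^2\le3$.

Regard the $a_{ij}$ as weights on the complete graph. Let $A=\sum_{i<j}a_{ij}^4$. Let $B$ be the sum of $a_e^2a_f^2$ over unordered pairs of distinct edges $e,f$ with a common vertex. Let $C$ be the sum, over all 4-cycles, of the product of the four weights. Expanding,
$$\sum H_{ijkl}^2=\tfrac12(\sigma^4-A)-B+2C,\qquad \sum_i\|L_i\|^4=2A+2B,$$
$$0\le\sum_{i<j}\Big(\sum_{k\ne i,j}a_{ik}a_{jk}\Big)^2=B+4C .$$
It follows that
$$3\ge2\sigma^4-2A-6B\ge2\sigma^4-3\sum_i\|L_i\|^4 .$$
If $\|L_i\|^2\le\frac12$ for all $i$, then $\sum_i\|L_i\|^4\le\frac12\sum_i\|L_i\|^2=\sigma^2$. This gives $\sigma^2(2\sigma^2-3)\le3$, which is false for $\sigma^2\ge\frac83$. □

We need two known estimates for linear forms. For $s>0$ put
$$g(s):=\frac2\pi\int_0^\infty\frac{1-|\cos y|^s}{y^2}\,dy=\frac{2\,\Gamma(\frac{s+1}2)}{\sqrt\pi\,\Gamma(\frac s2)} .$$

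**4.3 Theorem.** *See [13] and [7, Section 1]. Let $L=\sum c_jx_j$ be nonzero, with $|c_j|\le c$ for all $j$. Then*

1. $\mathbb{E}|L|\ge\|L\|/\sqrt2$,
2. $\mathbb{E}|L|\ge c\,g(\|L\|^2/c^2)$.

Part (1) is Szarek's inequality. Part (2) combines two facts proved by Haagerup. The function $f(s)=g(s)/\sqrt s$ is increasing, and $\mathbb{E}|L|\ge\sum_{c_j\ne0}c_j^2f(c_j^{-2})$ when $\|L\|=1$.

The integral shows that $g$ is concave. Since $g(2)=1$ and $g(4)=\frac32$,
$$g(s)\ge\tfrac12+\tfrac s4\qquad\text{for }2\le s\le4 . \tag{4}$$

**4.4 Lemma.** *Let $L=\sum_jc_jx_j$, where $c_1\ge c_2\ge\cdots\ge0$ and $\sum c_j\le2$. Put*
$$\beta:=c_1+c_2-1,\qquad u:=\sum_{j\ge3}c_j^2 .$$
*If $\|L\|^2>\frac12$ and $w(L)<\frac14$, then there is $\gamma\ge0$ such that*
$$u=(1-\beta)(\beta-\gamma)\qquad\text{and}\qquad w(L)\ge\tfrac14(1-\gamma^2).$$

*Proof.* Let $R=\sum_{j\ge3}c_jx_j$, so that $|R|\le\sum_{j\ge3}c_j\le1-\beta$. Put $\omega=u/(1-\beta)$ if $\beta<1$. If $\beta=1$ then $u=0$, and we put $\omega=0$. In both cases
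$$u=(1-\beta)\omega,\qquad \omega\le\mathbb{E}|R|\le1-\beta,\qquad\omega\le c_2 .$$
Let $b=c_1-c_2$ and $Z=bx_1+R$. By Jensen's inequality, $\mathbb{E}|Z|\ge\max\{b,\omega\}$. Conditioning on $x_1x_2$ gives $\mathbb{E}|L|\ge\frac12(1+\beta)+\frac12\mathbb{E}|Z|$. Also $\|L\|^2=\frac12\big((1+\beta)^2+b^2\big)+u$. Hence
$$4w(L)\ge1+2\,\mathbb{E}|Z|-T,\qquad T:=\beta^2+b^2+2u . \tag{5}$$

We claim that $\omega\le\beta$. Suppose that $\omega>\beta$. Then $\beta<c_2$, that is, $c_1<1$. In each of three cases we obtain the contradiction $w(L)\ge\frac14$.

*Case 1: $c_1\le\frac12$.* Here $\frac12<\|L\|^2\le c_1\sum c_j\le1$. Theorem 4.3 (2) with $c=\frac12$, together with (4), gives $\mathbb{E}|L|\ge\frac14+\frac12\|L\|^2$.

*Case 2: $c_2\ge\frac12$.* Here $0\le b\le\beta$, so
$$2\,\mathbb{E}|Z|-2u\ge2\beta\omega\ge2\beta^2\ge\beta^2+b^2 .$$
Now apply (5).

*Case 3: $c_2<\frac12<c_1$.* Here $\beta^2-b^2=(2c_1-1)(2c_2-1)<0$, so $T\le2(b^2+u)=2\|Z\|^2$. Also $2u\le2c_2(1-\beta)=(1+\beta-b)(1-\beta)$, so
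$$T\le1-b(1-\beta-b)=1-2b(1-c_1)\le1 .$$
By Theorem 4.3 (1), $2\,\mathbb{E}|Z|\ge\sqrt2\,\|Z\|\ge\sqrt T\ge T$. Again apply (5).

This proves the claim. Put $\gamma=\beta-\omega\ge0$, so that $u=(1-\beta)(\beta-\gamma)$. We have
$$2\max\{b,\omega\}-b^2\ge2\omega-\omega^2 .$$
This is clear if $b\le\omega$. If $b>\omega$, the difference is $(b-\omega)(2-b-\omega)$, which is nonnegative because $b\le1+\beta\le2-\omega$. So (5) yields
$$4w(L)\ge1-\beta^2-2(1-\beta)\omega+2\omega-\omega^2=1-\gamma^2 .\qquad\square$$

The next bound complements (3). It takes the mean into account.

**4.5 Lemma.** *Put $\beta:=a_{13}+a_{23}-1$ and $u:=\sum_{j\ge4}a_{3j}^2$. Then*
$$W\ge\psi(\theta)+\tfrac12\Big((1-\beta)\big(\beta-|1-2\theta|\big)-u\Big).$$

*Proof.* Write
$$Q=1+\theta+a_{12}x_1x_2+a_{13}x_1x_3+a_{23}x_2x_3+x_1R_1+x_2R_2+x_3R_3+q ,$$
where the $R_i$ are linear forms in $z=(x_4,\dots,x_n)$ and $q=\sum_{4\le i<j}a_{ij}x_ix_j$. Thus $\|R_3\|^2=u$. Let $p_1,p_2,p_3,p_4$ be the functions of $z$ obtained from $p$ by setting $(x_1,x_2,x_3)$ equal to
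$$(1,1,1),\qquad(1,1,-1),\qquad(1,-1,-1),\qquad(-1,1,-1)$$
respectively. These four points and their negatives make up $\{-1,1\}^3$, and $p$ is even. Hence $W=\sum_{k=1}^4\mathbb{E}\,\psi(p_k)$.

Put $t=\frac12(1-\beta)$ and $D=\frac12(\theta-1+a_{12})$. Then
$$p_1-p_2=1-t+\tfrac12R_3,\qquad p_3+p_4=\theta-D+\tfrac12(q-R_3).$$
The functions $q$ and $R_3$ are orthogonal and have mean zero. So (2) gives
$$W\ge\psi(t)+\psi(\theta-D)-\tfrac12u-\tfrac14\|q\|^2 . \tag{6}$$

Average each of the inequalities $p_1\le1$ and $p_2\ge0$ over the two points $z,-z$. The linear terms cancel, leaving $-2t\le q+2D\le2t$. It follows that $|D|\le t$ and $\|q\|^2+4D^2\le4t^2$. Substituting in (6), and using $\psi(\theta-D)=\psi(\theta)-(1-2\theta)D-D^2$, we get
$$W\ge\psi(\theta)+t(1-2t)-(1-2\theta)D-\tfrac12u\ge\psi(\theta)+t\big(\beta-|1-2\theta|\big)-\tfrac12u .\qquad\square$$

*Proof of Theorem 4.1.* Suppose $W<\psi(\theta)$. Then $W<\frac14$ and $\sigma^2>3-2\theta+3\theta^2\ge\frac83$. By Lemma 4.2 we may assume $\|L_3\|^2>\frac12$. Permuting the other variables and changing their signs, we may also assume $a_{13}\ge a_{23}\ge a_{34}\ge\cdots\ge a_{3n}\ge0$.

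By (3), Lemma 4.4 applies to $L_3$. Let $\gamma\ge0$ be the number it provides. Lemma 4.5 then reads
$$W\ge\psi(\theta)+\tfrac12(1-\beta)\big(\gamma-|1-2\theta|\big).$$
Since $\beta\le1$, this forces $\gamma<|1-2\theta|$. But now (3) and Lemma 4.4 give
$$W\ge\tfrac14(1-\gamma^2)>\tfrac14\big(1-(1-2\theta)^2\big)=\psi(\theta),$$
a contradiction. □

The proof of Theorem 1.1 is complete. The bounds in its two ranges can be written as one inequality.

**4.6 Corollary.** *Let $p$ be a polynomial of degree at most two with $0\le p\le1$ on $\{-1,1\}^n$, and let $\theta$ be the fractional part of $4\,\mathbb{E}p$. Then*
$$\mathbb{E}\,p(1-p)\ge\tfrac14\theta(1-\theta).$$
*For each value of the mean, equality holds for some polynomial in two variables.*

*Proof.* Let $Q$ be the homogenization of $4p$, and let $M=\operatorname{tr}(Q)=4\,\mathbb{E}p$. Replacing $p$ by $1-p$, we may assume $M\le2$. For $1\le M\le2$ use Theorem 4.1. For $M<1$ we have $\sigma^2\le3\ell^2\le3M^2$ by Corollary 3.2, so
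$$4\,\mathbb{E}\,\psi(p)=M-\tfrac14(M^2+\sigma^2)\ge\psi(M).$$
Every function on $\{-1,1\}^2$ has degree at most two. Equality holds for any such function which takes the value $\theta$ at one point and values in $\{0,1\}$ at the other three. □

We also obtain improvements on the trivial bound $Q_*\le\operatorname{tr}(Q)$. Corollary 3.2 always gives $Q_*\le\operatorname{tr}(Q)-\sigma/\sqrt3$. A sufficiently good upper bound for the maximum gives more.

**4.7 Corollary.** *Suppose $Q$ is not diagonal and $H\ge h$; for example, $H=Q^+-\operatorname{tr}(Q)$. If $\sigma\le H\le\sqrt3\,\sigma$, then*
$$Q_*\le\operatorname{tr}(Q)-\tfrac13\Big(H+\sqrt{6\sigma^2-2H^2}\Big).$$

*Proof.* The quantity subtracted is at most $H$, so we may assume $\ell\le H$. By Corollary 3.2, $\ell\ge\sigma/\sqrt3\ge H/3$. Rescale the interval $[Q_*,\operatorname{tr}(Q)+H]$ to $[0,4]$ and apply Theorem 4.1. This gives $\sigma^2\le\ell^2+\frac12(H-\ell)^2$, that is, $(3\ell-H)^2\ge6\sigma^2-2H^2$. □

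## 5. Bounds involving $Q_+$ and $Q^+$

For $Q$ not diagonal, the skewness ratios of [11] are
$$r:=\frac{Q^+-\operatorname{tr}(Q)}{Q^+-Q_+},\qquad r':=\frac{\operatorname{tr}(Q)-Q_+}{Q^+-Q_+}=1-r .$$
For $y\in(0,\frac12]$ there are a unique integer $k\ge2$ and unique numbers $a>b\ge0$ with
$$ka+b=1,\qquad ka^2+b^2=y . \tag{7}$$
Indeed, the first equation forces $k=\lfloor1/a\rfloor$, and $ka^2+b^2$ then increases continuously and strictly from $0$ to $\frac12$ as $a$ does. Define
$$F(y):=y^2-ka^4-b^4 .$$

**5.1 Theorem.** *Suppose $Q$ is not diagonal, and let $y=\min\{r,r'\}$. Then*
$$\sigma^2\le2F(y)\,(Q^+-Q_+)^2 .$$
*For each $y\in(0,\frac12]$, equality holds for $Q=\big(a(x_1+\cdots+x_k)+bx_{k+1}\big)^2$, with $k,a,b$ as in (7). When $n$ is allowed to vary, every smaller positive value of $\sigma$ occurs with the same $Q_+$, $\operatorname{tr}(Q)$ and $Q^+$.*

The extremal forms interpolate between multiples of the forms $(x_1+\cdots+x_k)^2$ of [11, Example 2.7]. We first treat forms of rank one, by a standard argument with symmetric functions.

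**5.2 Lemma.** *If $v\in\mathbb{R}^n$, $\sum|v_i|\le1$ and $\sum v_i^2=y\in(0,\frac12]$, then $y^2-\sum v_i^4\le F(y)$.*

*Proof.* We may assume that $n>1/y$, that all $v_i\ge0$, and that $v$ minimizes $\sum v_i^4$ under the given constraints. The coordinates are not all equal, since $\sqrt{ny}>1$. If $\sum v_i<1$, we could lower $\sum v_i^4$ by moving two unequal squares $v_i^2,v_j^2$ slightly towards each other, keeping their sum fixed. So $\sum v_i=1$.

Any three positive coordinates are the roots of a cubic $X^3-e_1X^2+e_2X-e_3$. The sum of their fourth powers is $e_1^4-4e_1^2e_2+2e_2^2+4e_1e_3$. If the two largest were distinct, a small decrease of $e_3$ would leave three positive roots. These would have the same sum, the same sum of squares and a smaller sum of fourth powers.

Hence the positive coordinates are equal, except possibly for one smaller one. Up to order, $v=(a,\dots,a,b,0,\dots,0)$ with $a>b\ge0$. Since $y\le\frac12$, the entry $a$ occurs at least twice, so (7) holds. □

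**5.3 Lemma.** *If $y_1,\dots,y_N>0$ and $y=\sum y_j\le\frac12$, then $\sum F(y_j)\le F(y)$.*

*Proof.* We first record some estimates for $z\in(0,\frac12]$, with $k,a,b$ associated to $z$ by (7). Hölder's inequality [8] gives $ka^4+b^4\ge z^3$. Also $ka^4+b^4\le a^2z\le z^2/k$. Thus
$$F(z)\le z^2(1-z),\qquad\text{and}\qquad F(z)\ge\tfrac23z^2\ \text{ for }z\le\tfrac13 . \tag{8}$$
The function $F$ is continuous. Differentiating with respect to $a$, we find $F'(z)=2a\big((k-1)a-b\big)$ on $(\frac1{k+1},\frac1k)$. For $k\ge3$ this is at least $2(k-2)a^2\ge2\frac{k-2}{k+1}z$. For $k=2$ it is at least $2(a-b)^2=3z-1$. So, away from the points $1/k$,
$$F'(z)\ge\tfrac12z\ \text{ for }z<\tfrac13,\qquad F'(z)\ge3z-1\ \text{ for }z>\tfrac13 . \tag{9}$$

Let $y_1$ be the largest of the $y_j$, and put $\epsilon=y-y_1$. By (8),
$$\sum F(y_j)\le y\,y_1(1-y_1)\qquad\text{and}\qquad\sum F(y_j)\le F(y_1)+\epsilon^2 .$$
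In each case below, one of these two bounds is at most $F(y)$.

Suppose $y\le\frac13$. If $y_1\le\frac23y$, the first bound is at most $\frac23y^2\le F(y)$. Otherwise $y_1\ge2\epsilon$, and (9) gives $F(y)-F(y_1)\ge\frac12y_1\epsilon\ge\epsilon^2$.

Suppose $y=\frac13+\zeta$ with $\zeta>0$. Since $F(\frac13)=\frac2{27}$, (9) gives $F(y)\ge\frac2{27}+\frac32\zeta^2$. There are three possibilities.

If $y_1\le\frac14$, the first bound is at most $\frac1{16}+\frac3{16}\zeta$. This is less than $F(y)$, because $\frac32\zeta^2-\frac3{16}\zeta+\frac5{432}$ has negative discriminant.

If $y_1=\frac13-\xi$ with $0\le\xi\le\frac1{12}$, then $F(y_1)\le\frac2{27}-\frac13\xi+\xi^3$ by (8). So
$$F(y)-F(y_1)\ge\tfrac32\zeta^2+\tfrac13\xi-\xi^3\ge\tfrac32\zeta^2+3\xi^2\ge(\zeta+\xi)^2=\epsilon^2 .$$

If $y_1\ge\frac13$, then (9) gives $F(y)-F(y_1)\ge\frac32\epsilon^2$. □

*Proof of Theorem 5.1.* Replacing $Q$ by $-Q$, we may assume $y=r'$. By semidefinite duality [11, Theorem 1.1], there is a diagonal matrix $D$ of trace $Q_+$ such that $Q-D$ is PSD. After subtracting $D$ and scaling, we may assume that $Q$ is PSD, $Q_+=0$, $Q^+=1$ and $\operatorname{tr}(Q)=y$.

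Write $Q=\sum_jv_jv_j^t$ with pairwise orthogonal nonzero vectors $v_j=(v_{j1},\dots,v_{jn})$. Put $y_j=\sum_iv_{ji}^2$, so that $\sum y_j=y$. On the hypercube, $(v_j^tx)^2\le Q(x)\le1$. Hence $\sum_i|v_{ji}|\le1$. By Lemmas 5.2 and 5.3,
$$\begin{aligned}
\tfrac12\sigma^2=\sum_{i\ne i'}Q_{ii'}^2&=\sum_jy_j^2-\sum_i\Big(\sum_jv_{ji}^2\Big)^2\\
&\le\sum_j\Big(y_j^2-\sum_iv_{ji}^4\Big)\le\sum_jF(y_j)\le F(y).
\end{aligned}$$

The form in the statement has $\operatorname{tr}(Q)=y$, $\sigma^2=2F(y)$ and $Q^+=(ka+b)^2=1$. It has $Q_+=0$, since for $k\ge2$ there are vectors in the plane of lengths $a,\dots,a,b$ with sum zero. The last assertion follows from Lemma 2.2. □

Figure 1 compares the bounds on $\sigma^2$ for an interval of length one, with the mean at distance $y$ from the nearer end. The second column applies to all random variables with values in the interval. The third applies when the interval is $[Q_*,Q^*]$, and the fourth when it is $[Q_+,Q^+]$. The third column is not monotone: it has a local maximum at $y=\frac14$ and a local minimum at $y=\frac13$.

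**Figure 1.**

| $y$ | $y(1-y)$ | Theorem 1.1 | Theorem 5.1 |
|---|---|---|---|
| 0.10 | 0.0900 | 0.0300 | 0.0180 |
| 0.20 | 0.1600 | 0.1200 | 0.0640 |
| 0.25 | 0.1875 | 0.1875 | 0.0938 |
| 0.30 | 0.2100 | 0.1700 | 0.1212 |
| 1/3 | 0.2222 | 0.1667 | 0.1481 |
| 0.40 | 0.2400 | 0.1800 | 0.1713 |
| 0.45 | 0.2475 | 0.2075 | 0.2051 |
| 0.50 | 0.2500 | 0.2500 | 0.2500 |

## 6. Conclusion

With the number of variables unrestricted, Theorem 1.1 describes all possible values of $(Q_*,\operatorname{tr}(Q),Q^*,\sigma)$, and Theorem 5.1 does the same for $(Q_+,\operatorname{tr}(Q),Q^+,\sigma)$. By Corollary 4.6, among $[0,1]$-valued polynomials of degree at most two with a given mean, the largest variance is attained by a function of two variables.

The corresponding statement for degree $d$ and $d$ variables is
$$\mathbb{E}\,p(1-p)\ge2^{-d}\theta(1-\theta),\qquad\theta=\text{the fractional part of }2^d\,\mathbb{E}p. \tag{10}$$
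It is false for every $d\ge4$. Applied to small multiples of a nonnegative polynomial $f$ of degree $d$, it would give $\mathbb{E}f^2\le2^d(\mathbb{E}f)^2$. Take $f=\big(\frac1n(x_1+\cdots+x_n)^2-\frac23\big)^2$. The moments of $(x_1+\cdots+x_n)/\sqrt n$ converge to the Gaussian moments, so
$$\mathbb{E}f\to\tfrac{19}9,\qquad\mathbb{E}f^2\to\tfrac{5833}{81}>\tfrac{5776}{81}=16\big(\tfrac{19}9\big)^2 .$$
For $d>4$, multiply $f$ by $d-4$ factors $\frac12(1+x_j)$ in new variables. For $d=1$, (10) follows by pairing $x$ with $-x$, since $p(x)+p(-x)$ is then constant. We have not settled the remaining degree.

**6.1 Question.** Does (10) hold with $d=3$ for all $[0,1]$-valued polynomials of degree at most three?
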